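# A Sharp Threshold for the Consistency of Marginal Score-Based ABC in a Linear Gaussian State Space Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal score-based approximate Bayesian computation (ABC) estimates the posterior of each parameter from one scalar statistic, the score of an integrated likelihood. The limits of this method are determined for the persistence parameter of the stationary AR(1)-plus-noise model, with known noise variance and with the exact likelihood as auxiliary likelihood. Let the prior density of the state innovation standard deviation $\sigma$ be of order $\sigma^{a-1}$ near zero, and let the tolerance vanish at most polynomially fast in the sample size $T$. We prove that the method is Bayesian consistent if and only if $a\geq4$. Under a uniform prior on $\sigma$ or $\sigma^2$ with lower limit zero, the ABC density therefore stays above a fixed multiple of the prior density, however long the sample. For $a<4$ and tolerances large relative to $1/T$, its limit is obtained in closed form. For $a>4$ and tolerances $o(T^{-1/2})$, the rescaled limit is a non-normal scale mixture, so the exact posterior is still not recovered. We also consider arbitrary acceptance regions that are calibrated like hypothesis tests and have at least polynomially large acceptance probability. In both the linear Gaussian and Heston models, none of these gives a posterior contraction exponent above $a/4$. This exponent is sharp in the linear Gaussian model when $a<2$.

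*Keywords:* Likelihood-free methods, integrated likelihood, Bayesian consistency, weak identification, signal-to-noise ratio, stochastic volatility.

*JEL Classification:* C11, C22, C58

## 1 Introduction

Approximate Bayesian computation (ABC) retains those draws from the prior whose simulated data resemble the observed data, as judged by a summary statistic. The score of a tractable auxiliary likelihood is a popular summary because it requires no optimization on the simulated data (Drovandi *et al.*, 2015; Ruli *et al.*, 2016). Since matching becomes harder as the dimension of the summary grows, it is also common to treat one parameter at a time (Nott *et al.*, 2014).

Martin, McCabe, Maneesoonthorn and Robert (2014), hereafter MMMR, combine these ideas for state space models. They argue that matching the auxiliary maximum likelihood estimator (MLE) is Bayesian consistent, and that matching the auxiliary score is equivalent as the tolerance vanishes. They then propose the *marginal score*: all parameters but one are integrated out of the auxiliary likelihood, and the scalar score of the result is matched. In their linear Gaussian experiment, where the auxiliary likelihood is exact, this is the most accurate method by a clear margin. The proposal is retained in Martin *et al.* (2019). The consistency arguments of both papers concern the joint statistics, and MMMR leave open how much is gained or lost by marginalization.

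The general asymptotic theory of ABC (Frazier *et al.*, 2018; Li and Fearnhead, 2018) does not settle this question, as it assumes that the summaries identify the whole parameter vector. The closest work that we know is Drovandi *et al.* (2024). They show by example that a low-dimensional summary whose distribution depends on the remaining parameters can give a diffuse or unidentified marginal posterior, and they propose a pilot localization as a remedy. They do not give a large-sample theory for the marginal score. The exact marginal score might be expected to escape the identification problem, since its limit vanishes only at the correct value of the parameter of interest.

We show that it can nevertheless fail, in the very model used by MMMR. The cause is the signal-to-noise (SN) ratio of the *simulated* data. A series with almost no signal has a nearly flat likelihood for the persistence parameter. Its score is close to zero at every evaluation point, so it matches any observed series.

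Three results make this precise. They assume a prior density of order $\sigma^{a-1}$ near zero for the state innovation standard deviation, and a tolerance or acceptance probability no smaller than some negative power of $T$.

1. In the linear Gaussian model, with persistence confined to a compact subinterval of $(-1,1)$ and a vanishing tolerance, consistency holds exactly when $a\geq4$. Theorem 1 gives the order of the misplaced posterior mass, uniformly in the tolerance. By contrast, matching the marginal MLE with a slowly vanishing tolerance is consistent for every $a>0$. Hence neither the consistency result nor the equivalence result of MMMR extends in general to the marginal score.
2. In the same model, Theorem 2 identifies the limit of the ABC posterior on each side of the threshold, for the tolerance ranges stated there. In neither case is it the limit of the exact posterior.
3. Replacing the score by a test statistic cannot restore the usual rate when $a<2$. Theorem 3 gives a barrier of $T^{-a/4}$, up to factors $T^{o(1)}$, for all calibrated acceptance regions, in both the linear Gaussian and Heston models.

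Several ideas are borrowed from the literature on weak identification. The use of drifting parameter sequences follows Andrews and Cheng (2012). The argument behind Theorem 3 is a quantitative ABC counterpart of the impossibility arguments of Gleser and Hwang (1987) and Dufour (1997). In that literature the difficulty arises when the true parameter is poorly identified. Here the true parameter is fixed and well identified, and the algorithm itself selects the poorly identified region.

Section 2 describes the method and states the required estimates of its acceptance probability. Section 3 derives the threshold and the limit laws, and Section 4 treats calibrated regions. Section 5 discusses the implications. The technical estimates are proved in the Appendix.

## 2 Marginal score-based ABC in state space models

### 2.1 Outline of the method

Consider the stationary linear Gaussian (LG) model
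$$
y_t=x_t+e_t,\qquad x_t=\delta+\rho x_{t-1}+\sigma v_t,\qquad t=1,\dots,T, \tag{1}
$$
where the $e_t$ and $v_t$ are independent $N(0,1)$ variables and $\phi=(\rho,\delta,\sigma)$. As in MMMR, the measurement variance is known, and we scale it to one. The observed series $\mathbf y$ is generated at a fixed $\phi_0$. A simulated series $\mathbf z$ is generated at a draw $\phi$ from the prior.

The integrated likelihood for the persistence parameter and its score, evaluated at $r$, are
$$
\mathcal L(\mathbf z;r)=\int_0^\infty\!\!\int_{\mathbb R}p(\mathbf z\mid r,\delta,\sigma)\,d\delta\,d\sigma,
\qquad S(\mathbf z;r)=\partial_r\log\mathcal L(\mathbf z;r).
$$
Let $\widehat\rho(\mathbf z)$ be a measurable maximizer of $\mathcal L(\mathbf z;\cdot)$ over the prior support of $\rho$. The method retains a draw when
$$
T^{-1}|S(\mathbf z;r)|\leq\varepsilon,\qquad r=\widehat\rho(\mathbf y). \tag{2}
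$$
Proposition 1(e) below shows that $\widehat\rho(\mathbf y)\to\rho_0$ in probability. Thus $S(\mathbf y;\widehat\rho(\mathbf y))=0$ with probability tending to one, and (2) is the criterion of MMMR, Section 5.1.1.

We impose the following conditions.

**(A1)** The three parameters are independent under the prior. The density $p(\rho)$ is continuous and positive on its support, a compact interval $\mathcal I\subset(-1,1)$ with $\rho_0$ in its interior. The prior for $\delta$ is proper, with a density that is positive and continuous at $\delta_0$.

**(A2)** The prior density of $\sigma$ is $q(\sigma)=\sigma^{a-1}q_0(\sigma)$ on $(0,\bar\sigma]$. Here $a>0$, $q_0$ is continuous and positive on $[0,\bar\sigma]$, and $0<\sigma_0<\bar\sigma$.

**(A3)** The tolerance satisfies $\varepsilon=\varepsilon_T\geq T^{-K}$ for some fixed $K$.

A uniform prior on $\sigma$ has $a=1$. So do truncated half-normal and half-Cauchy priors (see Gelman, 2006). A uniform prior on $\sigma^2$ has $a=2$.

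Write $\Pi_{r,\varepsilon}$ for the law of a retained value of $\rho$ when (2) is applied at $r$. The method is *Bayesian consistent* if $\Pi_{\widehat\rho(\mathbf y),\varepsilon}(|\rho-\rho_0|>\eta)\to0$ in probability for every $\eta>0$.

### 2.2 Acceptance probabilities and the SN ratio

Put
$$
n=T-1,\qquad \tau=T\varepsilon,\qquad \lambda=\sqrt n\,\sigma^2,\qquad d=\lambda(\rho-r).
$$
The information about $\rho$ in a simulated series is of order $\lambda^2$. Thus $d$ measures the distance from $\rho$ to $r$ in standard errors, up to a bounded factor. The law of $S$ does not depend on $\delta$, and we write $P(\lambda,\rho)=\Pr(|S(\mathbf z;r)|\leq\tau)$.

Let $g_\rho(\omega)=(1+\rho^2-2\rho\cos\omega)^{-1}$ and $\dot g_\rho=\partial_\rho g_\rho$. The efficient Fisher information per observation for $\rho$, at $(\rho_0,\sigma)$, is
$$
J(\sigma)=\min_\kappa\frac{\sigma^4}{4\pi}\int_{-\pi}^{\pi}\left(\frac{\dot g_{\rho_0}-\kappa g_{\rho_0}}{1+\sigma^2g_{\rho_0}}\right)^2d\omega\asymp\sigma^4 .
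$$
We also need the function
$$
h_r(\rho)=\frac{(\rho-r)(1+r\rho)(1+r^3\rho)}{(1-\rho^2)^2(1-r\rho)^3(1+r^2)^2}. \tag{3}
$$
Throughout, $c$ and $C$ are positive constants that may change between occurrences. They do not depend on $T,\varepsilon,r$ or $\phi$, and $\asymp$ denotes two-sided bounds with such constants.

**Proposition 1.** *In model (1), under (A3), the following hold for $\rho,r\in\mathcal I$, $0<\sigma\leq\bar\sigma$ and all large $T$.*

*(a)*
$$
P(\lambda,\rho)\leq C\min\Big\{1,\frac{\tau}{1+\lambda}\Big\}e^{-c|d|}+\mathbb I\{|d|\geq1,\ \lambda|d|\leq C\tau\}+Ce^{-cn^{1/20}}.
$$

*(b) If $|d|\leq2$, then $P(\lambda,\rho)\geq c\min\{1,\tau/(1+\lambda)\}$. If $(1+\lambda)(1+|d|)\leq c\tau$, then $P(\lambda,\rho)\geq1/2$.*

*(c) If $\sigma$ is fixed, $r\to\rho_0$, $\sqrt n(\rho-r)\to x$ and $\tau=o(\sqrt n)$, then*
$$
\frac{\sqrt n}{2\tau}P(\lambda,\rho)\to\{2\pi J(\sigma)\}^{-1/2}e^{-J(\sigma)x^2/2}.
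$$

*(d) If $\rho$ is fixed, $r\to\rho_0$, $\sigma\to0$ and $\lambda\to\infty$, then $S(\mathbf z;r)/\lambda^2\to h_{\rho_0}(\rho)$ in probability.*

*(e) For $x>0$, $\Pr(\lambda|\widehat\rho(\mathbf z)-\rho|>x)\leq Ce^{-cx}$.*

*(f) Suppose that the $e_t$ are only i.i.d. with unit variance and finite fourth moment, independent of the state, while $S$ is still computed from the Gaussian likelihood. Then (d) holds, (e) holds with bound $Cx^{-2}$, and*
$$
P(\lambda,\rho)\leq C(1+|d|)^{-2}+\mathbb I\{\lambda|d|\leq C\tau\}.
$$

The proof is in the Appendix. Its main consequence is
$$
\int_{\mathcal I}P(\lambda,\rho)\,d\rho\asymp\min\Big\{1,\frac{\tau}{(1+\lambda)^2}\Big\}. \tag{4}
$$
For the upper bound, integrate (a). The indicator vanishes unless $\lambda\geq1/2$, and the last term is negligible by (A3). For the lower bound, use the first part of (b) when $\tau\leq C(1+\lambda)$. Otherwise use the second part on the set $|d|\leq c\tau/(1+\lambda)$.

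Equation (4) says that score matching weights the nuisance parameter by the reciprocal of the information, truncated near zero. The prior $q(\sigma)$ is in effect replaced by $q(\sigma)/\sigma^4$.

## 3 Theoretical properties

### 3.1 The threshold for Bayesian consistency

Let $\bar\varepsilon=\min\{1,\max(\varepsilon,1/T)\}$ and
$$
\mathcal R_a(\bar\varepsilon)=\begin{cases}1,&a<4,\\ 1/\log(2/\bar\varepsilon),&a=4,\\ \bar\varepsilon^{\,a/4-1},&a>4.\end{cases}
$$

**Theorem 1.** *Assume (1) and (A1)–(A3), and fix $0<\eta<|\mathcal I|/4$. For all large $T$ and all $r\in\mathcal I$, the density of $\Pi_{r,\varepsilon}$ is at least $c\,\mathcal R_a(\bar\varepsilon)$ throughout $\mathcal I$, and*
$$
\Pi_{r,\varepsilon}(|\rho-r|>\eta)\asymp\mathcal R_a(\bar\varepsilon).
$$
*Consequently, marginal score-based ABC is Bayesian consistent for $\rho$ if and only if $a\geq4$ and $\varepsilon_T\to0$.*

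*Proof.* After a change of variable from $\sigma$ to $\lambda$, the ABC density is proportional to $p(\rho)\Lambda(\rho)$, where
$$
\Lambda(\rho)=\int_0^{\sqrt n\bar\sigma^2}P(\lambda,\rho)\,\lambda^{a/2-1}q_0(\lambda^{1/2}n^{-1/4})\,d\lambda. \tag{5}
$$
Set $\bar\tau=T\bar\varepsilon$ and $\Lambda_0=\min(\tau,1)\bar\tau^{a/4}$.

We first show that $\Lambda(\rho)\geq c\Lambda_0$ for every $\rho$. If $\tau$ is below a large constant, apply the first part of Proposition 1(b) on $\lambda\leq1$. Otherwise apply the second part on $\lambda\leq c\sqrt{\bar\tau}$. Both steps use $|d|\leq2\lambda$.

If $|\rho-r|>\eta$, then $|d|>\eta\lambda$. The first term of Proposition 1(a) contributes at most $C\min(\tau,1)$ to (5). The indicator vanishes unless $\tau\geq c$ and $\lambda\leq C\sqrt\tau$, and the last term is negligible. Thus $\Lambda(\rho)\asymp\Lambda_0$ on this set.

Finally, (4) gives
$$
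\int_{\mathcal I}\Lambda(\rho)\,d\rho\asymp\int_0^{\sqrt n\bar\sigma^2}\min\Big\{1,\frac{\tau}{(1+\lambda)^2}\Big\}\lambda^{a/2-1}d\lambda
\asymp\min(\tau,1)\times\begin{cases}\bar\tau^{a/4},&a<4,\\ \bar\tau\log(2T/\bar\tau),&a=4,\\ \bar\tau\,T^{a/4-1},&a>4.\end{cases} \tag{6}
$$
The right side equals $\Lambda_0/\mathcal R_a(\bar\varepsilon)$. Division gives both bounds. The last assertion follows because $\widehat\rho(\mathbf y)\to\rho_0$ in probability. ∎

The bounds are uniform in $r$ and $\varepsilon$, so they also hold for tolerances that depend on the observed data. The overall acceptance rate is of order $T^{-a/4}$ times (6), and it is monotone in $\varepsilon$. Any acceptance rate bounded below by a negative power of $T$ therefore corresponds to a tolerance satisfying (A3).

### 3.2 The limiting form of the ABC posterior

**Theorem 2.** *Assume (1) and (A1)–(A3), and let $r=\widehat\rho(\mathbf y)$. The following limits hold in total variation, in probability.*

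*(i) If $a<4$, $\varepsilon\to0$ and $T\varepsilon\to\infty$, then $\Pi_{r,\varepsilon}$ converges to the law on $\mathcal I$ with density proportional to*
$$
p(\rho)\left[\frac{(1-\rho^2)^2(1-\rho_0\rho)^3}{|\rho-\rho_0|(1+\rho_0\rho)(1+\rho_0^3\rho)}\right]^{a/4}. \tag{7}
$$
*If $a<2$, this remains true for the non-Gaussian errors of Proposition 1(f).*

*(ii) If $a>4$ and $\sqrt T\varepsilon\to0$, then the ABC law of $\sqrt T(\rho-r)$ converges to*
$$
\frac{\int N\big(0,J(\sigma)^{-1}\big)\,J(\sigma)^{-1}q(\sigma)\,d\sigma}{\int J(\sigma)^{-1}q(\sigma)\,d\sigma}. \tag{8}
$$
*This remains true if $q$ is any density on $(0,\bar\sigma]$ with $\int\sigma^{-4}q(\sigma)d\sigma<\infty$.*

*Proof.* It suffices to treat deterministic sequences $r\to\rho_0$.

(i) Substitute $\lambda=x\sqrt\tau$ in (5). For fixed $x>0$ we have $\lambda\to\infty$ and $\sigma\to0$. Proposition 1(d) then gives
$$
P(x\sqrt\tau,\rho)\to\mathbb I\{x^2|h_{\rho_0}(\rho)|<1\}
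$$
for almost every $(x,\rho)$. Dominated convergence applies on $\{x\leq L\}\times\mathcal I$. By (4), the region $x>L$ contributes at most $C\int_L^\infty x^{a/2-3}dx$, which vanishes as $L\to\infty$. Hence, in $L^1(\mathcal I)$,
$$
\tau^{-a/4}\Lambda(\rho)\to q_0(0)\int_0^{|h_{\rho_0}(\rho)|^{-1/2}}x^{a/2-1}dx=\frac{2q_0(0)}a|h_{\rho_0}(\rho)|^{-a/4}.
$$
This gives (7). For non-Gaussian errors, Proposition 1(f) gives $\int P(x\sqrt\tau,\rho)d\rho\leq C/x$ for $x\geq1$. That controls the tail when $a<2$.

(ii) With $x=\sqrt n(\rho-r)$, the joint ABC density of $(x,\sigma)$ is proportional to
$$
p(r+x/\sqrt n)\,q(\sigma)\,\frac{\sqrt n}{2\tau}P(\lambda,r+x/\sqrt n).
$$
Fix $\sigma$. The indicator in Proposition 1(a) eventually vanishes for all $x$, because $\tau=o(\lambda)$. The first term supplies the dominating function $C\sigma^{-2}e^{-c\sigma^2|x|}$, and the last term has negligible integral. The convergence in Proposition 1(c) therefore holds in $L^1(dx)$.

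By (4), $\int(\sqrt n/\tau)P\,dx\leq C\sigma^{-4}$, so dominated convergence also applies in $\sigma$. The limit in Proposition 1(c) is $J(\sigma)^{-1}$ times the $N(0,J(\sigma)^{-1})$ density, which gives (8). ∎

To see the size of the effect, take $\rho_0=0.7$, the value used by MMMR, with $a=1$ and a uniform prior for $\rho$ on $[0,0.99]$. The interval $(0.6,0.8)$ has prior probability $0.20$, and its exact posterior probability tends to one. Under (7) its probability is approximately $0.22$.

The non-Gaussian extension covers the log-normal stochastic volatility model when the Kalman filter is applied to log squared returns, as in Harvey *et al.* (1994).

Above the threshold the rate is correct but the shape is not. The usual Bernstein–von Mises limit of the exact posterior is $N(0,J(\sigma_0)^{-1})$, whereas (8) does not involve $\sigma_0$. Under (A2) it is not normal, since $J$ is not constant on $(0,\bar\sigma]$.

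### 3.3 Comparison with the marginal MLE

The inconsistency does not arise merely from using a scalar statistic. Suppose that (2) is replaced by $|\widehat\rho(\mathbf z)-\widehat\rho(\mathbf y)|\leq\varepsilon$.

**Proposition 2.** *Assume (1), (A1) and (A2), with any $a>0$, and let $0<\varepsilon\to0$. The MLE-based method is Bayesian consistent at $\phi_0$ if $T^{\min(a,2)/4}\varepsilon\to\infty$. If $\phi_0$ is itself drawn from the prior, no condition on the rate of $\varepsilon$ is needed.*

*Proof.* Let $F$ be the event $|\widehat\rho(\mathbf z)-\rho|>\eta/2$. By Proposition 1(e), its prior predictive probability is at most
$$
Cn^{-a/4}\int_0^\infty e^{-c\eta\lambda}\lambda^{a/2-1}d\lambda=O(n^{-a/4}).
$$
Once $\varepsilon\leq\eta/2$, every retained draw with $|\rho-\widehat\rho(\mathbf y)|>\eta$ lies in $F$. If $\sqrt n\varepsilon\to\infty$, draws with $\sigma\geq\bar\sigma/2$ and $|\rho-\widehat\rho(\mathbf y)|\leq\varepsilon/2$ are retained with probability tending to one. The acceptance rate is then at least $c\varepsilon$, which proves the first claim.

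For the second claim, let $\chi$ be the prior predictive law of $\widehat\rho$. For every $u$,
$$
\int_{|x-u|\leq\varepsilon}\frac{\chi(dx)}{\chi([x-\varepsilon,x+\varepsilon])}\leq2,
$$
as is seen by splitting the range at $u$. By Fubini's theorem, the expected ABC probability of $F$ is at most $2\Pr(F)\to0$. Also $\Pr(|\widehat\rho(\mathbf y)-\rho_0|>\eta/2)=\Pr(F)\to0$. ∎

## 4 A lower bound for calibrated acceptance regions

### 4.1 The general bound

Rescaling the scalar score by the information at the observed estimate, in the manner of Ruli *et al.* (2016), only changes $\varepsilon$ in (2). A more substantial repair is to use a pivotal statistic, or to accept $\mathbf z$ when a test does not reject $\rho=r$. (For ABC built on tests, see Ratmann *et al.*, 2013.)

Fix a constant $C_1$. We call a region $\mathcal A\subset\mathbb R^T$, which may depend on $\mathbf y$, *calibrated at $r$ with acceptance level $\alpha$* if
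$$
\begin{aligned}
\mathbb P_{r,\delta,\sigma}(\mathcal A)&\geq\alpha&&\text{for all admissible $(\delta,\sigma)$ with $\sigma\leq\bar\sigma$},\\
\mathbb P_\phi(\mathcal A)&\leq C_1\alpha&&\text{for all $\phi$ in the prior support}.
\end{aligned} \tag{9}
$$
This includes the acceptance region of every test of $\rho=r$ whose size is at most $1-1/C_1$. It also includes every similar unbiased test, whatever its size. No restriction is placed on the number or form of the statistics used.

Besides (1), we consider the stationary Heston (1993) model in the form used by MMMR:
$$
y_t=\sqrt{V_t}\,e_t,\qquad dV_t=\{\delta-(1-\rho)V_t\}dt+\sigma\sqrt{V_t}\,dW_t. \tag{10}
$$
Here the $e_t$ are i.i.d. $N(0,1)$ and independent of $V$, $0<\rho<1$ and $2\delta\geq\sigma^2$. For this model the prior condition is the following.

**(A4)** The marginal prior density of $\rho$ is bounded. The joint density is at least $c\sigma^{a-1}$ on $\mathcal I\times\mathcal J\times(0,\bar\sigma]$, for some non-degenerate compact intervals $\mathcal I\subset(0,1)$ and $\mathcal J\subset(0,\infty)$ and some $\bar\sigma>0$.

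**Theorem 3.** *(i) Assume either (1) with (A1)–(A2), or (10) with (A4). Fix $K$, $C_1$ and $\gamma>a/4$. For all large $T$, every region satisfying (9) with $\alpha\geq T^{-K}$ gives an ABC density for $\rho$ that is bounded by $T^\gamma$. In particular, every set of ABC probability at least $1/2$ has length at least $T^{-\gamma}/2$.*

*(ii) Assume (1) and (A1)–(A2), with $a<2$, and let $0<\gamma<a/4$. There are regions calibrated at $r=\widehat\rho(\mathbf y)$, with $\alpha=1/2$ and $C_1=2$, for which the ABC probability of $|\rho-r|\leq2T^{-\gamma}$ tends to one.*

With a uniform prior on $\sigma$, credible intervals from a calibrated region thus have length at least $T^{-1/4-o(1)}$, in place of the usual $T^{-1/2}$. Part (ii) is proved at the end of the Appendix.

*Proof of (i).* In both models, let $\mathbb P_{\rho,\delta,0}$ be the i.i.d. law obtained by fixing the state at $\mu=\delta/(1-\rho)$. For fixed $T$ it is the total variation limit of $\mathbb P_{\rho,\delta,\sigma}$ as $\sigma\to0$. Since it depends only on $\mu$, condition (9) gives $\mathbb P_{\rho,\delta,0}(\mathcal A)\geq\alpha$ for every $\rho$ and $\delta$.

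Fix $\beta>0$, and write $\mathrm{LR}=d\mathbb P_{\rho,\delta,\sigma}/d\mathbb P_{\rho,\delta,0}$. We show below that, for large $T$,
$$
\mathbb P_{\rho,\delta,0}(\mathrm{LR}<1/2)\leq T^{-K}/2\qquad\text{whenever }\sigma\leq T^{-1/4-\beta}. \tag{11}
$$
This holds uniformly in $\rho\in\mathcal I$ and in $\delta$, with $\delta\in\mathcal J$ for model (10).

It follows that $\mathbb P_\phi(\mathcal A)\geq\alpha/4$ on a set of prior probability at least $cT^{-a/4-a\beta}$. The unnormalized ABC density of $\rho$ is at most $C\alpha$, by (9). The normalized density is therefore at most $CT^{a/4+a\beta}$, and it remains to take $\beta$ small.

To verify (11) we use the inequalities of Whittle (1960). For independent centred variables with bounded moments of order $2k$, $k\geq2$, the $L^k$ norm of a centred linear or quadratic form is at most a constant times the Euclidean norm of its array of coefficients.

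### 4.2 Case 1: Linear Gaussian model

Let $\Gamma_\rho$ have entries $\rho^{|t-t'|}/(1-\rho^2)$, and put $\xi=\mathbf z-\mu\mathbf 1$. The inequalities $\log(1+x)\leq x$ and $1-(1+x)^{-1}\geq x-x^2$, for $x\geq0$, give
$$
\log\mathrm{LR}\geq\frac{\sigma^2}2(\xi'\Gamma_\rho\xi-\operatorname{tr}\Gamma_\rho)-\frac{\sigma^4}2\|\Gamma_\rho\xi\|^2 .
$$
Under $\mathbb P_{\rho,\delta,0}$, the right side has $L^k$ norm $O(\sigma^2\sqrt T+\sigma^4T)=O(T^{-2\beta})$ for every $k$. Markov's inequality with $k$ large proves (11).

### 4.3 Case 2: Heston stochastic volatility model

Divide $V_t$ by $\mu$, and put $\xi_t=z_t/\sqrt\mu$ and $\nu=2\delta/\sigma^2\geq cT^{1/2+2\beta}$. Let $\Psi$ have entries $\exp\{-(1-\rho)|t-t'|/2\}$. Its operator norm is bounded. For $U=\operatorname{diag}(u_t)$ with $\|\Psi\|\|U\|<\nu$,
$$
E\exp\Big(\sum_tu_tV_t\Big)=\det(I-\Psi U/\nu)^{-\nu}. \tag{12}
$$
For $\nu=1/2$ this is the Gaussian formula for the square of a stationary Ornstein–Uhlenbeck process. The general case follows from additivity (Shiga and Watanabe, 1973): a sum of independent square root processes with common $\rho$ and $\sigma$ is again such a process, with the values of $\delta$ added.

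Choose $u_t=(\xi_t^2-1)/2$. Under $\mathbb P_{\rho,\delta,0}$, the bound $\max_t|u_t|\leq\log^2T$ fails with probability smaller than any power of $T$. When it holds, tilt the law of $V$ by $\exp(\sum u_tV_t)$. By (12), each $V_t$ is then gamma distributed with shape $\nu$ and mean
$$
k_t=[(I-\Psi U/\nu)^{-1}\Psi]_{tt}=1+O(\nu^{-1}\log^2T).
$$
Writing $\widetilde E$ for expectation under the tilted law, we have
$$
\widetilde E\log V_t=\log k_t-\frac1{2\nu}+O(\nu^{-2}),\qquad \widetilde EV_t^{-1}=\frac{\nu}{(\nu-1)k_t}.
$$
Jensen's inequality gives
$$
\log\mathrm{LR}\geq\sum_t\widetilde E\Big[-\tfrac12\log V_t-\tfrac12\xi_t^2(V_t^{-1}-1)\Big]-\sum_tu_tk_t-\nu\log\det(I-\Psi U/\nu).
$$
Up to errors $O(T\nu^{-2}\log^6T)$, the first sum equals $\sum_t\{u_t(k_t-1)+(1-2\xi_t^2)/(4\nu)\}$. To the same accuracy, $-\nu\log\det(I-\Psi U/\nu)$ equals $\sum_tu_t+\operatorname{tr}\{(\Psi U)^2\}/(2\nu)$. The terms in $k_t$ cancel, leaving
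$$
\log\mathrm{LR}\geq\frac1{2\nu}\Big[\sum_{t,t'}\Psi_{tt'}^2u_tu_{t'}+\sum_t\big(\tfrac12-\xi_t^2\big)\Big]-o(1).
$$
The bracket has mean zero, since $Eu_t=0$ and $Eu_t^2=1/2$. Its $L^k$ norm is $O(\sqrt T)$ for every $k$. Markov's inequality proves (11), and with it Theorem 3(i). ∎

## 5 Conclusions and Discussion

In the LG model, the consistency result of MMMR extends to the marginal score for $\rho$ precisely for those priors in (A2) that vanish at least as fast as $\sigma^3$. The auxiliary likelihood here is exact, so the failure for other priors cannot be attributed to an inaccurate auxiliary model. Nothing above contradicts their results for the joint score.

Nor need the results conflict with their experiments. MMMR do not report the limits of the uniform prior in their LG study, and they truncate the prior after a pilot run in their multi-parameter Heston study. A prior bounded away from $\sigma=0$ falls under (8), which is close to the correct limit when the prior range is a narrow interval around $\sigma_0$. This supports the localization advocated by Drovandi *et al.* (2024), and shows that some such step can be necessary for consistency itself.

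Theorems 1 and 2 concern integration with respect to Lebesgue measure over the whole nuisance parameter space. Other weight functions are not covered. Theorem 3 applies to the Heston model, but we have not shown that the marginal score of the unscented Kalman filter satisfies (9), and the limit of that particular algorithm remains to be found.

## Appendix: Proofs of Proposition 1 and Theorem 3(ii)

Throughout the Appendix $n$ is large, $s=\sigma^2$, and $t=u/\sqrt n\geq0$ denotes a trial value of the state innovation variance.

### A.1 Reduction to quadratic forms

Let the columns of the $T\times n$ matrix $H$ be the normalized real Fourier vectors orthogonal to $\mathbf 1$. Then $w=H'\mathbf z$ has mean zero and covariance $\Sigma=I+sG_\rho$, where $G_\rho=H'\Gamma_\rho H$ has eigenvalues in $[c,C]$. Write
$$
G=G_r,\quad \dot G=\partial_rG_r,\quad \widetilde G=\frac{G_\rho-G}{\rho-r},\quad R_t=(I+tG)^{-1},\quad \bar R_t=(1+t)R_t,
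$$
with $\widetilde G=\dot G$ when $\rho=r$. Put $g=g_r$ and $\dot g=\dot g_r$, and define
$$
Q(A)=n^{-1/2}(w'Aw-\operatorname{tr}A\Sigma),\qquad (A_1,A_2)_t=\frac1{2n}\operatorname{tr}(R_tA_1R_tA_2).
$$

*Traces.* The difference between $\Gamma_\rho$ and the circulant matrix with symbol $g_\rho$ has entries whose absolute values sum to at most $\sum_k|k||\rho|^{|k|}/(1-\rho^2)$. A similar bound holds for its derivative in $\rho$. Hence each of $G_\rho,G,\dot G,\widetilde G,\bar R_t$ has bounded operator norm, and differs by a bounded amount in trace norm from the diagonal matrix of its symbol at the Fourier frequencies. For a product of boundedly many such factors it follows that, uniformly,
$$
n^{-1}\operatorname{tr}(\text{product})=\frac1{2\pi}\int_{-\pi}^{\pi}(\text{product of symbols})\,d\omega+O(n^{-1}). \tag{13}
$$

*An envelope.* Let
$$
Z=1+|Q(I)|+\sup|Q(\bar R_tA_1\bar R_t)|+\sup|Q(\bar R_tA_1\bar R_tA_2\bar R_{t'})|,\qquad M=Z+|d|.
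$$
The suprema are over $r\in\mathcal I$, $t,t'\geq0$ and $A_1,A_2\in\{G,\dot G\}$. The matrices involved are smooth functions of $(r,t/(1+t),t'/(1+t'))\in\mathcal I\times[0,1]^2$, with derivatives bounded in operator norm. The supremum of a smooth function on this box is bounded by a constant times the sum of the $L^1$ norms of the function and its mixed derivatives. Gaussian quadratic forms satisfy $\|Q(A)\|_{L^k}\leq Ck\|A\|$. Therefore $\|Z\|_{L^k}\leq Ck$, and
$$
\Pr(Z>x)\leq Ce^{-cx}. \tag{14}
$$
For the errors in Proposition 1(f), the same argument with $k=2$ gives $EZ^2\leq C$. Lemmas 1–3 below are deterministic statements about $w$.

*The score.* Integrating out the mean $\delta/(1-r)$ gives
$$
\mathcal L(\mathbf z;r)\propto(1-r)\int_0^\infty e^{\ell(u)}u^{-1/2}du,\qquad \ell(u)=\tfrac12\log\det R_t-\tfrac12w'R_tw.
$$
Let $\langle\cdot\rangle$ denote the average under the probability density proportional to $e^{\ell(u)}u^{-1/2}$. Define
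$$
\Delta_u=\lambda G_\rho-uG=(\lambda-u)G+d\,\widetilde G,\qquad U_A(u)=\tfrac12Q(R_tAR_t)+(A,\Delta_u)_t .
$$
Then $U_A$ is linear in $A$, $\partial_u\ell=U_G$ and $\partial_r\ell=uU_{\dot G}$. Differentiation under the integral and integration by parts give
$$
S=-\frac1{1-r}+\langle uU_{\dot G}\rangle,\qquad \langle uU_G\rangle=-\frac12. \tag{15}
$$

### A.2 Global bounds

**Lemma 1.** *For $1\leq k\leq8$,*
$$
\langle|u-\lambda|^k\rangle\leq CM^k,\qquad \langle u\rangle\geq c(1+\lambda)/M^2,\qquad |S|\leq C(\lambda+M)M.
$$

*Proof.* Put $x=u-\lambda$. We have $(1+t)^2U_G=-x(1+t)^2(G,G)_t+O(M)$, with $(1+t)^2(G,G)_t\in[c,C]$ and $1+t\leq C(1+|x|/\sqrt n)$. If $x_0$ is a sufficiently large constant multiple of $M$, then
$$
xU_G\leq-c\min(x^2,n)\leq-10\qquad\text{for }|x|\geq x_0.
$$
For $|x|\geq2x_0$, compare $e^{\ell(u)}$ with its values at distances between $x_0$ and $2x_0$ from $\lambda$, on the same side. This shows that the normalized density at $u$ is at most
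$$
x_0^{-1}(2x_0/|x|)^{10}\max(1,\lambda/u)^{1/2}.
$$
Integration gives the moment bounds. In particular, the part with $u<\lambda/2$ arises only if $\lambda\geq2x_0$, and contributes at most $Cx_0^9\lambda^{k-9}\leq Cx_0^k$.

If $\lambda$ exceeds a large multiple of $M$, it follows that $\langle u\rangle\geq\lambda/2$. Otherwise $|U_G|\leq CM$ on $[0,1]$, so $\ell$ varies by at most $C$ on $[0,1/M]$. The set $u\geq1/(2M)$ then has mass at least $c$, and $\langle u\rangle\geq c/M\geq c(1+\lambda)/M^2$.

The last bound follows from (15) and $|U_{\dot G}|\leq C(M+|u-\lambda|)$. ∎

**Lemma 2.** *There is a constant $C_0\geq1$ such that, if $|d|\geq C_0Z$, then $S$ has the sign of $\rho-r$ and $|S|\geq c\lambda|d|$.*

*Proof.* Direct calculation gives $1/g_\rho=b_0/g+b_1\partial_r(1/g)$, where
$$
b_0=1+\frac{(\rho-r)^2}{1-r^2},\qquad b_1=\frac{(\rho-r)(1-r\rho)}{1-r^2}.
$$
The matrix $N_u=b_1u\dot G+(\lambda-b_0u)G$ therefore has symbol $(\lambda g_\rho-ug)g/g_\rho$. This is the symbol of $\Delta_u$ multiplied by a positive function. Set
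$$
D(u)=\frac{|\lambda-u|+u|\rho-r|}{1+t}.
$$
Both $N_u$ and $\Delta_u=(\lambda-u)G_\rho+u(\rho-r)\widetilde G$ are combinations of the matrices covered by (13), with coefficients $O((1+t)D)$. Hence
$$
(N_u,\Delta_u)_t=\frac1{4\pi}\int_{-\pi}^{\pi}\frac{(\lambda g_\rho-ug)^2\,g}{(1+tg)^2\,g_\rho}\,d\omega+O(D^2/n)\geq cD^2 .
$$
The inequality uses the identity
$$
\lambda g_\rho-ug=gg_\rho\{(\lambda-b_0u)/g-b_1u\,\partial_r(1/g)\},
$$
the linear independence of $1/g$ and $\partial_r(1/g)$, uniformly in $r$, and the bound $|1-b_0|\leq C|b_1|$. Also $|Q(R_tN_uR_t)|\leq CZD$.

Next, $D(u)\geq c|d|$ for all $u$. For $t\leq2\bar\sigma^2+1$ this follows from $|d|\leq2|\lambda-u|+u|\rho-r|$. For larger $t$ we have $D\geq\sqrt n/2$. With $C_0$ large, we conclude that $U_{N_u}(u)\geq cd^2$ for every $u$. Averaging and using (15) gives
$$
b_1\Big(S+\frac1{1-r}\Big)+\lambda\langle U_G\rangle+\frac{b_0}2\geq cd^2. \tag{16}
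$$

It remains to show that $\lambda\langle U_G\rangle\leq C$. We have $\lambda\geq C_0Z/2$ and
$$
U_G=\lambda(G,G_\rho)_t-u(G,G)_t+O(Z).
$$
Thus $c\lambda\leq U_G\leq C\lambda$ on $[0,3u_1]$, where $u_1$ is a small constant multiple of $\lambda$. Comparison with $[2u_1,3u_1]$ shows that $[0,u_1]$ has mass at most $Ce^{-c\lambda^2}$. Its contribution to $\lambda\langle U_G\rangle$ is therefore bounded. On the remaining range, integration by parts gives
$$
\int_{u_1}^\infty U_Ge^\ell u^{-1/2}du\leq\frac1{2u_1}\int_{u_1}^\infty e^\ell u^{-1/2}du,
$$
so that contribution is bounded above too.

Now (16) gives $b_1S\geq cd^2-C\geq cd^2/2$ for $C_0$ large. Since $b_1/(\rho-r)\in[c,C]$, the lemma follows. ∎

The variable $Z$ does not depend on $r$. By Lemma 2, $\mathcal L(\mathbf z;r)$ increases as $r$ moves towards $\rho$ whenever $\lambda|\rho-r|\geq C_0Z$. Hence
$$
\lambda|\widehat\rho(\mathbf z)-\rho|\leq C_0Z. \tag{17}
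$$
With (14), this proves **part (e)** of Proposition 1.

Lemma 1 and $|d|\leq2\lambda$ give $|S|\leq CZ^2(1+\lambda)(1+|d|)$. With (14), this proves the **second assertion of (b)**.

### A.3 A direction in which the score is monotone

Small tolerances require control of the density of $S$ near zero. We obtain it by averaging over a one-parameter family of transformations of $w$, a form of the stratification method described by Davydov *et al.* (1998). Define
$$
\kappa=\frac{(\dot G,G)_s}{(G,G)_s},\qquad G^\perp=\dot G-\kappa G,\qquad j=(G,G)_s,\qquad v=(G^\perp,G^\perp)_s .
$$
By (13), $\kappa$ is bounded and $j,v\in[c,C]$. By (15),
$$
S=c_0+\langle uU_{G^\perp}\rangle,\qquad c_0=-(1-r)^{-1}-\kappa/2.
$$
Put $X=U_G(\lambda)$ and $Y=U_{G^\perp}(\lambda)$. Let
$$
B=\tfrac12G^\perp R_s,\qquad w_\theta=e^{\theta B/\sqrt n}w,\qquad \mathcal Df(w)=\partial_\theta f(w_\theta)\big|_{\theta=0}.
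$$

**Lemma 3.** *We have*
$$
S=c_0+Y\langle u\rangle+O\Big(\frac{(1+\lambda)M^4}{\sqrt n}\Big),\quad
\mathcal DS=v\langle u\rangle+O\Big(\frac{(1+\lambda)M^4}{\sqrt n}\Big),\quad
\mathcal D\langle u\rangle=O\Big(\frac{M^3}{\sqrt n}\Big).
$$

*Proof.* Put $M_u=M+|u-\lambda|$. For $A\in\{G,G^\perp\}$, the functions $(A,G)_t$, $(A,G^\perp)_t$, $(A,\widetilde G)_t$ and $Q(R_tAR_t)/Z$ are uniformly Lipschitz in $t\geq0$. Since $t-s=(u-\lambda)/\sqrt n$ and $(G^\perp,G)_s=0$,
$$
U_G(u)=X-j(u-\lambda)+O(M_u^2/\sqrt n),\qquad U_{G^\perp}(u)=Y+O(M_u^2/\sqrt n). \tag{18}
$$
Using $R_s\Sigma=I+dR_s\widetilde G/\sqrt n$, we also have
$$
\mathcal DU_A(u)=\frac1{2n}w'R_tAR_tG^\perp R_sw=(A,G^\perp)_t+O(M/\sqrt n).
$$
Thus $\mathcal DU_G=O(M_u/\sqrt n)$ and $\mathcal DU_{G^\perp}=v+O(M_u/\sqrt n)$. Integrating the first of these in $u$ gives $\mathcal D\ell(u)-\mathcal D\ell(\lambda)=O(M_u^2/\sqrt n)$.

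With the covariance taken under $\langle\cdot\rangle$,
$$
\mathcal D\langle f\rangle=\langle\mathcal Df\rangle+\operatorname{Cov}\{f,\ \mathcal D\ell(u)-\mathcal D\ell(\lambda)\}.
$$
Apply this to $f=uU_{G^\perp}$ and to $f=u$. All three claims follow from $|U_{G^\perp}|\leq CM_u$, $u\leq\lambda+M_u$ and Lemma 1. ∎

Let $f_\Sigma$ be the density of $w$, and set $L_\theta(w)=\det(e^{\theta B/\sqrt n})f_\Sigma(w_\theta)/f_\Sigma(w)$. A change of variables gives, for any event $\mathcal E$,
$$
\Pr(\mathcal E)=\frac12E\int_{-1}^1\mathbb I_{\mathcal E}(w_\theta)L_\theta(w)\,d\theta. \tag{19}
$$
Moreover, $\partial_\theta\log L_\theta=-Q_0(w_\theta)$, where $Q_0=Q(\Sigma^{-1}B)$. The Gaussian moment generating function shows that $Ee^{4|Q_0|}\leq C$ for large $n$.

Suppose that $|d|\leq C_0n^{1/20}$ and that the path $\{w_\theta:|\theta|\leq1\}$ meets $\{Z\leq n^{1/20}\}$. Then $\|w_\theta\|^2\leq Cn$ along the path. Each $Q(A)$ varies by at most $C\|A\|$ along it, so $Z$ and $Q_0$ vary by at most $C$. Since $M^6/\sqrt n\to0$ uniformly on such paths, Lemmas 1 and 3 give $\partial_\theta S(w_\theta)\geq c(1+\lambda)/M(w)^2$. Consequently
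$$
\int_{-1}^1\mathbb I\{|S(w_\theta)|\leq\tau\}L_\theta\,d\theta\leq\frac{C\tau}{1+\lambda}M(w)^2e^{|Q_0(w)|}. \tag{20}
$$

### A.4 Small tolerances

**Part (a).** There is nothing to prove when the indicator equals one. Otherwise, Lemma 2 and $Z\geq1$ show that acceptance forces $Z\geq|d|/C_0$. Let
$$
\mathcal E=\{|S|\leq\tau,\ |d|/C_0\leq Z\leq n^{1/20}\}.
$$
By (14), $P(\lambda,\rho)\leq\Pr(\mathcal E)+Ce^{-cn^{1/20}}$ and $\Pr(\mathcal E)\leq Ce^{-c|d|}$. By (19), (20) and the Cauchy–Schwarz inequality, we also have
$$
\Pr(\mathcal E)\leq\frac{C\tau}{1+\lambda}E\big[M^2e^{|Q_0|}\mathbb I\{Z\geq|d|/C_0-C\}\big]\leq\frac{C\tau}{1+\lambda}e^{-c|d|}.
$$
This proves (a).

**The first assertion of (b), and part (c).** Consider any sequence of parameters with $n\to\infty$ and $d$ bounded. Pass to a subsequence on which $\lambda\to\lambda_*\in[0,\infty]$ and $\tau'=\tau/(1+\lambda)\to\tau_*\in[0,\infty]$. We may also assume that $j$, $v$, $EX$, $EY$ and $c_0/(1+\lambda)$ converge. Keep the names $j$ and $v$ for their limits, and call the last two limits $\bar Y$ and $c_*$.

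The pair $(X,Y)$ converges in law to a normal pair $(X_*,Y_*)$, because its cumulants of order $k\geq3$ are $O(n^{1-k/2})$. Since $\|\Sigma-R_s^{-1}\|\to0$ and $(G,G^\perp)_s=0$, the limits are independent, with variances $j$ and $v$.

Jointly with this pair, $m_n=\langle u\rangle/(1+\lambda)$ converges to a positive function $m_*$ of $X_*$. If $\lambda_*=\infty$, then $m_*=1$ by Lemma 1. Otherwise, (18) and the moment bounds of Lemma 1 show that $(1+\lambda_*)m_*$ is the mean of the density on $(0,\infty)$ proportional to
$$
u^{-1/2}\exp\{X_*(u-\lambda_*)-j(u-\lambda_*)^2/2\}.
$$
By Lemma 3, $S/(1+\lambda)$ converges in law to $S_*=c_*+m_*Y_*$. With $\psi$ the $N(0,v)$ density, $S_*$ has the strictly positive density
$$
f_*(x)=E\Big[m_*^{-1}\psi\Big(\frac{x-c_*}{m_*}-\bar Y\Big)\Big].
$$
If $\tau_*>0$, it follows that $\liminf P(\lambda,\rho)>0$.

If $\tau_*=0$, we claim that
$$
P(\lambda,\rho)/(2\tau')\to f_*(0). \tag{21}
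$$
By (A3) and (14), we may replace the acceptance event by $\mathcal E'=\{|S|\leq\tau,\ Z\leq n^{1/20}\}$. By (19), $\Pr(\mathcal E')/(2\tau')=E\,\Xi_n$, where
$$
\Xi_n=\frac1{4\tau'}\int_{-1}^1\mathbb I_{\mathcal E'}(w_\theta)L_\theta\,d\theta .
$$
These variables are uniformly integrable, by (20).

Uniformly in $|\theta|\leq1$, Lemma 3 gives
$$
\partial_\theta S(w_\theta)/(1+\lambda)=vm_n+o_P(1).
$$
Also $Q_0=Y-\bar Y+o_P(1)$ and
$$
\partial_\theta Q_0(w_\theta)=n^{-1}w_\theta'(B'\Sigma^{-1}B+\Sigma^{-1}B^2)w_\theta=v+o_P(1).
$$
Hence, again uniformly in $\theta$,
$$
L_\theta=\frac{\psi(Y-\bar Y+v\theta)}{\psi(Y-\bar Y)}\{1+o_P(1)\}.
$$
Put $\theta_*=-S_*/(vm_*)$, and note that $|\theta_*|\neq1$ almost surely. Pass to an almost surely convergent representation. If $|\theta_*|>1$, the accepted set of $\theta$ is eventually empty. If $|\theta_*|<1$, it is an interval shrinking to $\theta_*$, with length asymptotic to $2\tau'/(vm_*)$. Therefore $\Xi_n$ converges in law to
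$$
\frac{\mathbb I\{|\theta_*|<1\}}{2vm_*}\,\frac{\psi(-c_*/m_*-\bar Y)}{\psi(Y_*-\bar Y)}.
$$
Given $m_*$, the condition $|\theta_*|<1$ confines $Y_*$ to an interval of length $2v$. The expectation of the limit is thus $f_*(0)$, which proves (21).

Every sequence with $|d|\leq2$ therefore has a subsequence along which $P(\lambda,\rho)/\min(1,\tau')$ is bounded away from zero. This proves the first assertion of (b).

In the setting of (c), we have $\lambda_*=\infty$, $\tau_*=0$, $c_*=0$ and $m_*=1$. Also $s^2v=J(\sigma)$ by (13), and
$$
\bar Y=\lim d\,(G^\perp,\widetilde G)_s=sxv.
$$
Substitution in (21) gives (c).

### A.5 Vanishing SN ratio

**Part (d).** With probability tending to one, $M\leq3\lambda$. Lemma 1 then bounds the eighth moment of $\zeta=u/\lambda$ under $\langle\cdot\rangle$. Write $[f_1,f_2]=(4\pi)^{-1}\int_{-\pi}^\pi f_1f_2\,d\omega$, and evaluate $g$ and $\dot g$ at $\rho_0$. For $\zeta$ in any bounded interval, $t=s\zeta\to0$. By (13), uniformly on that interval and in probability,
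$$
U_G(\lambda\zeta)/\lambda\to[g,g_\rho-\zeta g],\qquad U_{\dot G}(\lambda\zeta)/\lambda\to[\dot g,g_\rho-\zeta g].
$$
So $\lambda^{-2}\{\ell(\lambda\zeta)-\ell(0)\}$ converges locally uniformly to a strictly concave quadratic, with maximum at $\zeta_*=[g,g_\rho]/[g,g]>0$. As $\lambda\to\infty$, the law of $\zeta$ concentrates at $\zeta_*$.

Since $|uU_{\dot G}|/\lambda^2\leq C(1+\zeta)^2$, the moment bound allows passage to the limit in (15):
$$
S/\lambda^2\to\zeta_*[\dot g,g_\rho-\zeta_*g]=\frac12\,\partial_r\frac{[g_r,g_\rho]^2}{[g_r,g_r]}\bigg|_{r=\rho_0}. \tag{22}
$$
Parseval's identity gives
$$
[g_r,g_\rho]=\frac{1+r\rho}{2(1-r\rho)(1-r^2)(1-\rho^2)},\qquad
\frac{[g_r,g_\rho]^2}{[g_r,g_r]}=\frac{(1+r\rho)^2(1-r^2)}{2(1-\rho^2)^2(1-r\rho)^2(1+r^2)}.
$$
The logarithmic derivative in $r$ of the last expression is
$$
\frac{4(\rho-r)(1+r^3\rho)}{(1-r^2\rho^2)(1-r^4)}.
$$
Thus (22) equals $h_{\rho_0}(\rho)$.

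**Part (f).** The proof of (d) used only $Z=O_P(1)$. The other two claims follow from (17), Lemma 2 and $EZ^2\leq C$. This completes the proof of Proposition 1. ∎

### A.6 Sharpness of the lower bound

*Proof of Theorem 3(ii).* Let $G_0^\perp$ be the matrix $G^\perp$ computed with $s=0$. It depends only on $r$ and $T$, and $\operatorname{tr}(G_0^\perp G)=0$. The statistic
$$
F=n^{-1/2}(w'G_0^\perp w-\operatorname{tr}G_0^\perp)
$$
therefore equals $Q(G_0^\perp)+2d\,(G_0^\perp,\widetilde G)_0$. By (13) and the calculation in (22),
$$
(G_0^\perp,\widetilde G)_0=\frac{h_r(\rho)}{\rho-r}\,\frac{[g_r,g_r]}{[g_r,g_\rho]}+O(n^{-1})\geq c,
$$
where the ratio is defined by continuity at $\rho=r$. Take
$$
\mathcal A=\{|F|\leq C_2\}\cup\{|\widehat\rho(\mathbf z)-r|\leq T^{-\gamma}\}.
$$
When $\rho=r$, the statistic $F$ has mean zero and bounded variance for all $\delta$ and all $\sigma\leq\bar\sigma$. For $C_2$ large, (9) thus holds with $\alpha=1/2$ and $C_1=2$.

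Suppose that a draw with $|\rho-r|>2T^{-\gamma}$ is accepted. Then $|d|\leq CZ$, by the expression for $F$ on the first set and by (17) on the second. By (14), the prior predictive probability of such an acceptance is at most
$$
Cn^{-a/4}\int_0^\infty\frac{\lambda^{a/2-1}}{1+\lambda}\,d\lambda=O(n^{-a/4}),
$$
since $a<2$. As in the proof of Proposition 2, the total acceptance probability is at least $cT^{-\gamma}$. The ratio tends to zero, uniformly in $r\in\mathcal I$. ∎
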